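# Target Cuts with Rank in Place of Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Tjandraatmadja and van Hoeve gave a linear formulation for the polar of a set represented by a decision diagram, which yields facet-defining cuts in time polynomial in the size of the diagram. We replace the width of the diagram by a matrix rank, which is never larger and can be exponentially smaller. Suppose that a finite set $S$ of integer points is given as the support of a product of matrices of order at most $r$, with one factor per variable. Then every inequality valid for $S$ is valid for an ordinary relaxed decision diagram of width at most $r$. Over a fixed finite field or the rationals, a facet-defining target cut for $\operatorname{conv}(S)$, a facet certificate, and such a diagram can be computed in polynomial time. A single compact linear program cannot always do this: over $\mathbb F_2$, we construct sets with $O(r\log r)$ binary variables whose convex hulls, and whose polars about any relative interior point, require extended formulations of size $2^{\Omega(r)}$.

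## 1 Introduction

A decision diagram turns the search for a strong cutting plane into a linear program (LP). Tjandraatmadja and van Hoeve (2019) proved that the polar of the set represented by a diagram is the projection of a polyhedron with one inequality per arc. Optimizing over this polyhedron gives target cuts in the sense of Buchheim et al. (2008), which define facets of the convex hull of the represented set. The cost is governed by the width of the diagram. When an exact diagram is too wide, one uses a relaxed diagram, and the cuts are then only guaranteed to define facets of the relaxation.

In this paper, we show that facets of the exact hull remain within reach as long as a smaller parameter, a matrix rank, is small. We work with *linear diagrams*, in which each value of a variable selects a matrix, and a point is feasible if the product of the selected matrices is nonzero. Every decision diagram is a linear diagram of the same width. Because terms can cancel, a linear diagram can be exponentially narrower.

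Let a nonempty set $S$ have a linear diagram of width $r$, over any field. We prove that the polar of $S$ is the union of the projections of the Tjandraatmadja–van Hoeve polyhedra over the relaxed decision diagrams of $S$ of width at most $r$ (Theorem 2). If the linear diagram is given, over a fixed finite field or $\mathbb Q$, then we can optimize over this union in polynomial time. The output is a target cut that defines a facet of $\operatorname{conv}(S)$ itself, together with a facet certificate and a narrow relaxed diagram that generates the cut (Theorem 3).

The union cannot in general be replaced by one small polyhedron. Over $\mathbb F_2$, there are sets with linear diagrams of width $r$ and $O(r\log r)$ variables for which every extended formulation of the hull, or of its polar about a relative interior point, has size $2^{\Omega(r)}$ (Theorem 4). Over this field, the exponent is optimal up to a constant factor.

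Cuts from decision diagrams go back to Becker et al. (2005) and Behle (2007). Later work includes subgradient separation (Davarnia and van Hoeve 2021), flow-based separation and lifting (Castro et al. 2022), and target cuts for binary polynomial optimization (Cooper and Castro 2026). These methods start from a decision diagram for the set to be separated. More generally, Conforti and Wolsey (2019) almost surely obtain a facet or a valid equation from a single LP, starting from an extended formulation. On the sets of Theorem 4, exact separation from either starting point needs an object of exponential size, whereas Theorem 3 runs in polynomial time.

Two known tools enter the algorithm. One is the pruning of partial solutions to a basis of best weight, from the rank-based dynamic programming of Bodlaender et al. (2015); Agrawal et al. (2015) use a similar selection for matrix products. The other is the equivalence of optimization and separation (Grötschel et al. 1988). The polynomial running time comes from combining the two. What we add is the description of the polar by narrow relaxed diagrams, and the proof that the method reaches beyond all compact linear formulations.

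The closest result to our lower bound is due to Kluk and Nederlof (2025). They show that pure dynamic programs for the traveling salesman problem on graphs of pathwidth $k$ can need size $2^{\Omega(k\log\log k)}$, although the relevant rank is $2^{O(k)}$. Our bound is exponential in the rank and holds for all linear formulations. Other tractable problems are known to need exponential formulations (Rothvoss 2017, Black et al. 2026, Pelleriti and Pokutta 2026), but those results do not concern sets of small rank. Our proof follows the strategy of Göös et al. (2018), with changes explained in Section 6.

Section 2 defines linear diagrams and Section 3 recalls target cuts. Section 4 describes the polar, and Section 5 gives the cut generator. Section 6 contains the lower bound, whose main estimate is proved in Appendix A. Section 7 closes with limitations and open questions.

## 2 Decision Diagrams and Linear Diagrams

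Fix finite domains $D_1,\dots,D_n\subset\mathbb Z$ and a nonempty set $S\subseteq D_1\times\dots\times D_n$.

A *decision diagram* $B$ has layers $0,\dots,n$. Layer $0$ consists of a root $s$, and layer $n$ of a terminal $t$. An arc from layer $k-1$ to layer $k$ has a label $\ell\in D_k$. At most one arc of each label leaves a node, and every node lies on an $s$–$t$ path. The label sequences of these paths form the set $S(B)$. The diagram is *exact* for $S$ if $S(B)=S$, and *relaxed* if $S(B)\supseteq S$. Its *width* is the size of its largest layer.

A *linear diagram* $L$ over a field $\mathbb F$ consists of dimensions $r_0,\dots,r_n$ with $r_0=r_n=1$, and matrices $M_{k,\ell}\in\mathbb F^{r_{k-1}\times r_k}$ for $1\le k\le n$ and $\ell\in D_k$. It computes the function
$$f(x)=M_{1,x_1}M_{2,x_2}\cdots M_{n,x_n}$$
and represents the set $\{x:f(x)\ne0\}$. Its width is $r=\max_k r_k$.

This model is known as a layered weighted automaton or read-once oblivious algebraic branching program. Over $\mathbb F_2$ it corresponds to the parity diagrams of Gergov and Meinel (1996). The field is used only to describe $S$; all polyhedra in this paper are real.

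A decision diagram becomes a linear diagram over any field if $M_{k,\ell}$ is taken to be the adjacency matrix of its $\ell$-arcs into layer $k$. Conversely, a linear diagram over $\mathbb F_2$ gives an exact decision diagram of width at most $2^r$, whose nodes are the row vectors $M_{1,x_1}\cdots M_{k,x_k}$ for $x\in S$.

The best possible width is a rank. For a nonzero function $f$, let $H_k(f)$ be the matrix with a row for each prefix $p\in D_1\times\dots\times D_k$, a column for each suffix $y\in D_{k+1}\times\dots\times D_n$, and entries $f(p,y)$. Every linear diagram computing $f$ has $r_k\ge\operatorname{rank}H_k(f)$, and some linear diagram attains equality for all $k$ at once (Nisan 1991).

Taking Kronecker products of corresponding matrices intersects two represented sets and multiplies their dimensions. We use this in two examples.

*Polynomial constraints.* If $f$ is a polynomial of constant degree $d$ on $\{0,1\}^n$, each monomial has at most $\lfloor d/2\rfloor$ variables in the prefix or at most that many in the suffix. Thus $f(x)\ne0$ has a linear diagram of width $O(n^{\lfloor d/2\rfloor})$. Over $\mathbb F_2$ this also covers equations. In particular, adding a quadratic parity equation to a binary decision diagram of width $w$ gives a linear diagram of width $O(wn)$.

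*Connectivity.* Order the edges of a connected graph so that, at every position, at most $k$ vertices have incident edges on both sides. For an edge set $x$, let $f(x)\in\mathbb F_2$ count the two-colorings of the vertices in which a fixed vertex has a fixed color and each edge of $x$ is monochromatic. As observed by Cygan et al. (2011), $f(x)=1$ exactly when $x$ connects all vertices. Grouping the colorings by their values on the shared vertices gives width at most $2^k$. Imposing degree two at every vertex gives width at most $6^k$ for Hamiltonian cycles.

As in the decision diagram literature, the diagram is part of the input. We do not address how to find the narrowest one for a given set.

## 3 Target Cuts

For $\omega\in\mathbb R^n$, the polar of $S$ about $\omega$ is
$$(S-\omega)^\circ=\{u\in\mathbb R^n:u^\top(x-\omega)\le1\ \ \forall x\in S\}.$$
Let $\omega$ be in the relative interior of $\operatorname{conv}(S)$, and let $\bar x\in\operatorname{aff}(S)\setminus\operatorname{conv}(S)$. A *target cut* is a facet-defining inequality $u^\top(x-\omega)\le1$ in which $u$ maximizes $u^\top(\bar x-\omega)$ over the polar. Its facet meets the segment from $\omega$ to $\bar x$.

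For a decision diagram $B$, introduce a variable $v_i$ for each node and define
$$
\begin{aligned}
P^*_\omega(B)=\{(u,v):\ &v_j\le v_i-\ell u_k\quad\text{for each $\ell$-arc $(i,j)$ into layer $k$},\\
&v_s=1+u^\top\omega,\quad v_t=0\}.
\end{aligned}
$$
The following is the result we extend.

**Theorem 1** (Tjandraatmadja and van Hoeve 2019, Theorems 2, 3, 7 and 8). *For every decision diagram $B$ and every $\omega$,*
$$\operatorname{proj}_u P^*_\omega(B)=(S(B)-\omega)^\circ.$$

The associated cut generating LP is
$$\max\{u^\top(\bar x-\omega):(u,v)\in P^*_\omega(B)\}.\tag{P}$$

## 4 Linear Diagrams and Polyhedra

Throughout this section, $L$ is a linear diagram over an arbitrary field that represents $S$. We first select a few suffixes in each layer, and then use their weights as the nodes of a relaxed decision diagram.

### 4.1 Representative suffixes

Fix $u\in\mathbb R^n$ and let $h(u)=\max_{x\in S}u^\top x$. A suffix $y=(y_{k+1},\dots,y_n)$ has a weight and a column,
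$$u(y)=\sum_{j>k}u_jy_j,\qquad g(y)=M_{k+1,y_{k+1}}\cdots M_{n,y_n}\in\mathbb F^{r_k}.$$
The value of a prefix $p$ of length $k$ is
$$\varphi_k(p)=\max\{u(y):(p,y)\in S\},$$
where $\max\emptyset=-\infty$.

We compute sets $Y_n,\dots,Y_0$ of suffixes in a *backward pass*, following the rank-based approach of Bodlaender et al. (2015). The set $Y_n$ contains only the empty suffix, which has weight $0$ and column $1$. Given $Y_k$, scan the candidates $(\ell,y)\in D_k\times Y_k$ by nonincreasing weight. Put a candidate in $Y_{k-1}$ if its column is not in the span of the columns already selected.

**Lemma 1.** *For each $k$, we have $|Y_k|\le r_k$, and every suffix $y$ of length $n-k$ satisfies*
$$g(y)\in\operatorname{span}\{g(y'):y'\in Y_k,\ u(y')\ge u(y)\}.\tag{1}$$
*Every finite value $\varphi_k(p)$ is attained by a suffix in $Y_k$. In particular, $Y_0$ consists of one maximizer of $u^\top x$ over $S$.*

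*Proof.* The selected columns are linearly independent, so $|Y_k|\le r_k$.

Property (1) is trivial for $k=n$. Suppose it holds for $k$. Multiplying by $M_{k,\ell}$ expresses $g(\ell,y)$ through columns of candidates of weight at least $u(\ell,y)$. Each of these candidates is either selected or spanned by selected candidates of at least its own weight. Hence (1) holds for $k-1$.

Now let $y$ attain $\varphi_k(p)$, and let $z=M_{1,p_1}\cdots M_{k,p_k}$. Then $z\,g(y)\neq0$. By (1), some $y'\in Y_k$ with $u(y')\ge u(y)$ has $z\,g(y')\ne0$. Thus $(p,y')\in S$, and $y'$ also attains $\varphi_k(p)$. □

Computing a candidate column and testing it against an echelon basis takes $O(r^2)$ field operations. The pass therefore takes $O(r^3\sum_k|D_k|)$ field operations, in addition to computing and sorting at most $r|D_k|$ weights for each $k$.

### 4.2 Polar set

Let $\mathcal R(L)$ be the family of relaxed decision diagrams for $S$ that have at most $r_k$ nodes in layer $k$, for every $k$.

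**Theorem 2.** *Let $L$ be a linear diagram, over any field, that represents a nonempty set $S$. For every $\omega\in\mathbb R^n$,*
$$(S-\omega)^\circ=\bigcup_{B\in\mathcal R(L)}\operatorname{proj}_uP^*_\omega(B).$$
*Moreover, for every $u\in\mathbb R^n$, one backward pass yields a diagram $B_u\in\mathcal R(L)$ with $\max_{x\in S(B_u)}u^\top x=h(u)$.*

*Proof.* We first construct $B_u$. Its nodes in layer $k$ are the numbers in
$$T_k=\{u(y):y\in Y_k\}.$$
By Lemma 1, $|T_k|\le r_k$, and $T_k$ contains every finite value of $\varphi_k$. Also $T_0=\{h(u)\}$ and $T_n=\{0\}$. For $\tau\in T_{k-1}$ and $\ell\in D_k$, draw an $\ell$-arc from $\tau$ to
$$\max\{\tau'\in T_k:\tau'\le\tau-\ell u_k\},\tag{2}$$
provided that this set is nonempty. Then delete all nodes that are on no path from the root to the terminal.

Let $x\in S$. We show by induction that the labels of $x$ trace a path $\tau_0,\dots,\tau_n$ with $\tau_k\ge\varphi_k(x_1,\dots,x_k)$. For $k=0$ we have equality. For $k\geq1$,
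$$\varphi_k(x_1,\dots,x_k)\le\varphi_{k-1}(x_1,\dots,x_{k-1})-x_ku_k\le\tau_{k-1}-x_ku_k.$$
The left side is finite because $x\in S$, so it belongs to $T_k$. It therefore belongs to the set in (2) for $\tau=\tau_{k-1}$ and $\ell=x_k$. Hence the arc exists and its head is at least $\varphi_k(x_1,\dots,x_k)$. This proves $B_u\in\mathcal R(L)$.

Along any path of $B_u$ with labels $x$, we have $\tau_k\le\tau_{k-1}-x_ku_k$. Summing over $k$ gives $u^\top x\le h(u)$, so the maxima over $S(B_u)$ and $S$ agree. We can now prove the identity.

($\subseteq$) Let $u\in(S-\omega)^\circ$. Since the maxima agree, $u\in(S(B_u)-\omega)^\circ$, which is $\operatorname{proj}_uP^*_\omega(B_u)$ by Theorem 1.

($\supseteq$) If $B\in\mathcal R(L)$, then $S(B)\supseteq S$. By Theorem 1, $\operatorname{proj}_uP^*_\omega(B)=(S(B)-\omega)^\circ\subseteq(S-\omega)^\circ$. □

When $L$ comes from an exact decision diagram, that diagram belongs to $\mathcal R(L)$ and its term is the entire union. This is the situation of Theorem 1.

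Grouping states by their optimal remaining value is a familiar device, for instance in abstractions for planning (Helmert et al. 2007). The point here is that the rank bounds the number of groups for every objective. A second argument shows this directly.

*Alternative proof that a suitable $B_u$ exists.* In the construction above, let $T_k$ be the set of all finite values of $\varphi_k$. Only the bound on $|T_k|$ needs a new proof. Choose prefixes with finite values $\varphi_k(p_1)<\dots<\varphi_k(p_j)$, and let $y_i$ be an optimal suffix for $p_i$. Then $(p_i,y_i)\in S$, whereas $(p_i,y_{i'})\notin S$ for $i'>i$. So $H_k(f)$ has a triangular submatrix of order $j$ with nonzero diagonal, and $j\le r_k$. □

The width in Theorem 2 cannot be lowered. For $n\ge2r$, the set $\{x\in\{0,1\}^n:\sum_kx_k\le r-1\}$ has a diagram of width $r$. A relaxed diagram for which the defining inequality is valid must be exact. It then needs $r$ nodes in layer $r-1$, because prefixes with different sums have different completions.

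As an application, consider the Hamiltonian cycles of a graph as in Section 2. Each facet-defining inequality of their convex hull is valid for a relaxed binary decision diagram of width at most $6^k$.

Tjandraatmadja and van Hoeve (2019, Corollary 1) show that passing to a face does not enlarge a decision diagram. The same holds for linear diagrams, and we will use this to certify facets.

**Corollary 1.** *For every $u$, the set $\{x\in S:u^\top x=h(u)\}$ is represented by a linear diagram with dimensions at most $r_0,\dots,r_n$.*

*Proof.* Let $G_k$ be the matrix with columns $g(y)$ for $y\in Y_k$. By (1), we can write $M_{k,\ell}G_k=G_{k-1}C_{k,\ell}$, where the entry $C_{k,\ell}(y',y)$ is zero unless its *gap*
$$u(y')-\ell u_k-u(y)$$
is nonnegative. Since $G_n=1$ and $G_0$ is a nonzero scalar,
$$f(x)=G_0\,C_{1,x_1}\cdots C_{n,x_n}.$$
Expand this product as a sum of products of entries. In each nonzero term, the gaps are nonnegative and add up to $h(u)-u^\top x$. Now set all entries with positive gap to zero. This preserves every term if $u^\top x=h(u)$, and removes every term otherwise. □

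## 5 Target Cut Generation from Linear Diagrams

In this section, $\mathbb F$ is a fixed finite field or $\mathbb Q$, and all input vectors are rational. Running times refer to the binary encoding length of the input. A backward pass then takes polynomial time. Indeed, over $\mathbb Q$ each column $g(y)$ is a product of at most $n$ input matrices, so it has polynomial encoding length. The matrices $C_{k,\ell}$ of Corollary 1 are found in polynomial time by Gaussian elimination.

### 5.1 Interior points and face certificates

We need the following standard consequence of efficient optimization.

**Proposition 1.** *Let $d=\dim\operatorname{conv}(S)$. From $L$, one can compute in polynomial time $d+1$ affinely independent points of $S$ and a system of equations for $\operatorname{aff}(S)$.*

*Proof.* Start with any point of $S$, found by a backward pass. Given some affinely independent points of $S$, compute at most $n$ equations for their affine hull. Maximize and minimize each left-hand side over $S$. If an optimizer violates its equation, add it to the points and repeat. Otherwise the equations hold on all of $S$, and we stop. There are at most $n+1$ rounds, and in each round the equations are computed afresh from points of $S$. □

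The average of these points is in the relative interior of $\operatorname{conv}(S)$ and can serve as $\omega$. Applied to the diagram of Corollary 1, the proposition gives the exact dimension of a face, with affinely independent points that certify it.

### 5.2 Cut generation algorithm

We use the following result of Grötschel et al. (1988, Sections 6.4 and 6.5). Suppose that a nonempty polytope in $\mathbb R^n$ is described by inequalities, each of encoding length at most a known bound, and that a separation oracle for it is available. Then an optimal vertex for a rational objective can be found in oracle time polynomial in $n$, that bound, and the encoding length of the objective.

**Algorithm 1.** Target cut from a linear diagram.

*Input:* A linear diagram $L$ for $S$, a relative interior point $\omega$ of $\operatorname{conv}(S)$, and a point $\bar x$.

1. Compute equations for $\operatorname{aff}(S)=\omega+W$, where $W$ is a linear subspace. If $\bar x$ violates one of them, return it.
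2. Find a vertex $u^*$ of $Q=(S-\omega)^\circ\cap W$ that maximizes $u^\top(\bar x-\omega)$, using backward passes for separation.
3. If the maximum is at most $1$, report that $\bar x\in\operatorname{conv}(S)$.
4. Otherwise return the cut $u^{*\top}(x-\omega)\le1$, the diagram $B_{u^*}$, and the points given by Proposition 1 for the face defined by the cut.

**Theorem 3.** *Let $L$ be a linear diagram of width $r$, over a fixed finite field or $\mathbb Q$, that represents a nonempty set $S$. Let $\bar x$ be rational, and let $\omega$ be a rational point in the relative interior of $\operatorname{conv}(S)$. In deterministic polynomial time, Algorithm 1 does one of the following:*

*(i) It correctly reports that $\bar x\in\operatorname{conv}(S)$.*

*(ii) It returns an equation that is valid for $S$ and violated by $\bar x$.*

*(iii) It returns a target cut $u^{*\top}(x-\omega)\le1$ that separates $\bar x$ and defines a facet of $\operatorname{conv}(S)$. It also returns $\dim\operatorname{conv}(S)$ affinely independent points of $S$ on this facet, and a relaxed decision diagram of width at most $r$ for which $u^*$ extends to an optimal solution of* (P).

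*Proof.* Step 1 is covered by Proposition 1. Assume that $\bar x-\omega\in W$. If $W=\{0\}$, then $\bar x=\omega$ and (i) holds, so assume also that $W\neq\{0\}$.

Inside $W$, the polytope $\operatorname{conv}(S)-\omega$ is full-dimensional and has the origin in its interior. Its polar in $W$ is $Q$. Hence $Q$ is a polytope, and its vertices correspond to the facets of $\operatorname{conv}(S)$.

The constraints of $Q$ have polynomial encoding length. To separate a point $u$ from $Q$, first check the equations of $W$. Then find a maximizer $x$ of $u^\top x$ by Lemma 1, and check whether $u^\top(x-\omega)\le1$. Thus step 2 takes polynomial time.

If the maximum is at most $1$, then $\bar x$ satisfies every facet inequality, and (i) holds. Otherwise $u^*$ gives a violated facet inequality. Orthogonal projection onto $W$ maps $(S-\omega)^\circ$ into $Q$ and preserves the objective, so $u^*$ is optimal over the whole polar. The cut is therefore a target cut. Corollary 1 and Proposition 1 give its certificate.

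Finally, by Theorem 2, $\operatorname{proj}_uP^*_\omega(B_{u^*})$ contains $u^*$ and is contained in the polar. Hence $u^*$ extends to an optimal solution of (P) for $B_{u^*}$. □

If $L$ comes from an exact or relaxed decision diagram, Theorem 3 recovers the polynomial-time facet guarantee of Tjandraatmadja and van Hoeve.

## 6 Size of a Single Cut Generating LP

We now show that Theorem 3 could not have been obtained from a smaller exact decision diagram or from a better LP. An *extended formulation* of a polyhedron is a system of linear equations and inequalities whose solution set maps affinely onto it. Its size is the number of inequalities.

**Theorem 4.** *For every $q=2^m$ with $m\ge1$, there is an explicit set $S_q\subseteq\{0,1\}^n$ with $n=\Theta(q\log q)$ that has a linear diagram of width $O(q)$ over $\mathbb F_2$ and has the following property. Every extended formulation of $\operatorname{conv}(S_q)$, or of $(S_q-\omega)^\circ$ for a relative interior point $\omega$ of $\operatorname{conv}(S_q)$, has size at least $e^{q/28800}-1$.*

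Like Göös et al. (2018), we build a slack matrix whose entries count violated parity constraints on a graph, minus one. In their construction, each parity bit is a function of two labels that is defined for all pairs. We define it only for certain pairs, in such a way that one label cancels when two bits are added. This cancellation, equation (3) below, keeps the rank small. It also means that their theorem does not apply, so Appendix A gives a complete proof of the bound we need.

### 6.1 A quadratic parity constraint

Let $G=(V,E)$ be a ring of five butterfly networks. Its vertices are the pairs $(j,w)\in\mathbb Z_{5m}\times\mathbb F_2^m$, and we call $j$ the level. Join $(j,w)$ to $(j+1,w)$ and to $(j+1,w+e_{j\bmod m})$, where $e_0,\dots,e_{m-1}$ are the unit vectors. The graph is connected and 4-regular, with $2q$ edges between consecutive levels. Write $\delta(v)$ for the set of edges at $v$.

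Let $U=\{\pm1,\pm5\}\subset\mathbb Z_{12}$. Define $\chi:U\to\mathbb F_2$ by $\chi(\pm1)=0$ and $\chi(\pm5)=1$, and let $\zeta:\mathbb Z_{12}\to\mathbb F_2$ be the indicator of $\{4,6,8\}$. Elements of $U$ with the same value of $\chi$ differ by $0$ or $\pm2$. Elements with different values differ by $\pm4$ or $6$. Hence
$$\chi(d)+\chi(d')=\zeta(d-d')\qquad\text{for all }d,d'\in U.\tag{3}$$

For each $v\in V$ and each $\lambda\in\mathbb Z_{12}^{\delta(v)}$, introduce a binary variable $x_{v,\lambda}$. Thus $n=5\cdot12^4mq$. The set $S_q$ consists of the points that select exactly one vector $\lambda_v$ at each vertex $v$ and satisfy
$$\sum_{e=vv'\in E}\zeta(\lambda_{v,e}-\lambda_{v',e})=0\quad\text{in }\mathbb F_2.\tag{4}$$
In terms of $x$, these are multiple-choice constraints and one quadratic equation over $\mathbb F_2$.

**Lemma 2.** *The set $S_q$ has a linear diagram over $\mathbb F_2$ of width at most $12^4(2+72q)$.*

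*Proof.* Order the vertices by level and the variables by vertex. Let $f$ be the indicator of $S_q$. By Nisan's theorem, it suffices to bound the rank of each $H_k(f)$.

Let $v$ be the vertex of the $k$th variable, and let $V^-$ and $V^+$ be the sets of earlier and later vertices. An edge between $V^-$ and $V^+$ either touches the level of $v$ or joins the last level to the first. There are thus at most $6q$ such edges.

Write $f$ as a sum of $12^4$ terms according to the vector selected at $v$. Each term is a product of two factors. The first indicates that $v$ selects exactly this vector and that every other vertex selects exactly one vector. It is a function of the prefix times a function of the suffix.

The second factor is $1$ plus the left side of (4), with $\lambda_v$ fixed. It is the sum of a function of the prefix, a function of the suffix, and a matrix of rank at most $12$ for each edge between $V^-$ and $V^+$. So each term has rank at most $2+72q$. □

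### 6.2 Valid inequalities and their slacks

Fix $c\in\mathbb F_2^V$ with $\sum_vc_v=1$. For $z\in\mathbb F_2^E$, let
$$\operatorname{viol}(z)=\Big\{v\in V:\sum_{e\in\delta(v)}z_e\ne c_v\Big\}.$$
This set has odd size. Adding the incidence vector of a path to $z$ changes the membership of exactly its two ends. Since $G$ is connected, every odd subset of $V$ is $\operatorname{viol}(z)$ for some $z$.

Call $a,b\in\mathbb Z_{12}^E$ *compatible* if $b_e-a_e\in U$ for all $e$. In that case, $\chi(b-a)\in\mathbb F_2^E$ is defined coordinatewise.

**Lemma 3.** *For each $a\in\mathbb Z_{12}^E$ there is an inequality valid for $S_q$, and for each $b\in\mathbb Z_{12}^E$ there is a point of $S_q$, such that for compatible $a$ and $b$ the slack of the inequality at the point is $|\operatorname{viol}(\chi(b-a))|-1$.*

*Proof.* Let $A_v$ consist of the vectors $\lambda\in\mathbb Z_{12}^{\delta(v)}$ with $\lambda_e-a_e\in U$ for all $e\in\delta(v)$ and $\sum_{e\in\delta(v)}\chi(\lambda_e-a_e)=c_v$. The inequality is
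$$\sum_{v\in V}\sum_{\lambda\in A_v}x_{v,\lambda}\le|V|-1.\tag{5}$$
A point of $S_q$ that violated (5) would have $\lambda_v\in A_v$ for all $v$. By (3), the left side of (4) would then be
$$\sum_{v\in V}\sum_{e\in\delta(v)}\chi(\lambda_{v,e}-a_e)=\sum_{v\in V}c_v=1,$$
a contradiction.

The point for $b$ selects $\lambda_{v,e}=b_e$ everywhere. It satisfies (4) because $\zeta(0)=0$. If $a$ and $b$ are compatible, then $\lambda_v\notin A_v$ exactly when $v\in\operatorname{viol}(\chi(b-a))$. □

**Proposition 2.** *Suppose that functions $\alpha_\rho,\beta_\rho:\mathbb Z_{12}^E\to\mathbb R_{\ge0}$, for $\rho=1,\dots,N$, satisfy*
$$\sum_{\rho=1}^N\alpha_\rho(a)\beta_\rho(b)=|\operatorname{viol}(\chi(b-a))|-1\tag{6}$$
*for all compatible $a$ and $b$. Then $\ln N\ge q/28800$.*

*Proof.* See Appendix A. □

*Proof of Theorem 4.* The width bound is Lemma 2. For the size bound, we use the argument of Yannakakis (1991). By Farkas' lemma, an affine function that is nonnegative on a nonempty polyhedron equals there a nonnegative combination of the slacks of its inequalities, plus a nonnegative constant.

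Consider an extended formulation of $\operatorname{conv}(S_q)$ of size $N-1$. Apply this fact to the slack of (5), and evaluate at a preimage of the point for $b$. This gives (6) with $N$ terms.

Now consider an extended formulation of the polar of size $N-1$. For every $a$, some compatible $b$ has three violations, so (5) is not tight on all of $S_q$. It is therefore strict at $\omega$, and it can be rescaled to $u_a^\top(x-\omega)\le1$ with $u_a$ in the polar. For the point $x$ associated with $b$, apply Farkas' lemma to the function $u\mapsto1-u^\top(x-\omega)$, and evaluate at a preimage of $u_a$. Undoing the rescaling again gives (6) with $N$ terms.

In both cases, Proposition 2 completes the proof. □

A decision diagram gives a flow formulation of its hull with one inequality per arc (Behle 2007). Thus every exact diagram for $S_q$, in any variable order, has $2^{\Omega(q)}$ arcs. The same bound holds for the total size of any family of relaxed diagrams whose hulls intersect in $\operatorname{conv}(S_q)$. It is therefore essential that Theorem 3 chooses its relaxed diagram after seeing $\bar x$.

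In the other direction, the conversion in Section 2 and Theorem 1 give a formulation of the polar of size at most $2n\cdot2^r$ for every binary set with a linear diagram of width $r$ over $\mathbb F_2$. So the exponent in Theorem 4 is optimal in terms of the width, up to a constant factor.

## 7 Conclusion

A set with a linear diagram of width $r$ may have no small exact decision diagram and no small extended formulation. Nevertheless, each of its valid inequalities is valid for a relaxed decision diagram of width at most $r$. Given the linear diagram over a fixed finite field or $\mathbb Q$, target cuts for the exact hull can be found and certified in polynomial time.

These results are theoretical. Algorithm 1 relies on the ellipsoid method, and we have not tested an implementation. The lower bound is proved for linear diagrams over $\mathbb F_2$ and for linear formulations. We leave open whether it extends to diagrams over $\mathbb Q$ or to semidefinite formulations.

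## A Proof of Proposition 2 on Nonnegative Factorizations

Fix a factorization (6) with $N$ terms. We must show that $\ln N\ge q/28800$.

We compare pairs with one, three and five violations, whose slacks are $0$, $2$ and $4$. Comparisons of this kind are due to Rothvoss (2017) and Göös et al. (2018). The conditioning and chain-rule arguments follow information-theoretic proofs for set disjointness (Bar-Yossef et al. 2004, Braverman and Moitra 2013). Mutual information is measured with natural logarithms, and we identify a path with its edge set and with its incidence vector.

**Paths.** For $i\in\mathbb Z_5$ and $w,w'\in\mathbb F_2^m$, let $P_i(w,w')$ be the path from $(im,w)$ to $(im+m,w')$ that changes the coordinates of $w$ into those of $w'$, one level at a time. Paths with different indices $i$ share no edge. For fixed $i$ and $\sigma$, the $q$ paths $P_i(w,w+\sigma)$ also share no edge, since they use distinct vertices in each level. Fix a linear order on $\mathbb F_2^m$.

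**A random pair with five violations.** For $\eta\in\mathbb F_2$, let $\Gamma_\eta$ be the set of the 24 pairs $(d,d')\in\mathbb Z_{12}^2$ with $d'-d\in U$ and $\chi(d'-d)=\eta$. Let $\mu_z$ be the distribution of $(a,b)$ in which the pairs $(a_e,b_e)$ are independent and uniform on $\Gamma_{z_e}$. Consider the following experiment.

1. Choose $w_0,\dots,w_4\in\mathbb F_2^m$ independently and uniformly. Put $t_i=(im,w_i)$, $P_i=P_i(w_i,w_{i+1})$, and $\sigma_i=w_i+w_{i+1}$.
2. Choose $z$ uniformly subject to $\operatorname{viol}(z)=\{t_0,\dots,t_4\}$.
3. Draw $(a,b)$ from $\mu_z$.

Let $E_i^-$ and $E_i^+$ be the unions of the paths $P_i(w,w+\sigma_i)$ over $w<w_i$ and over $w>w_i$, respectively. Put $E^\pm=\bigcup_iE_i^\pm$.

Let $K$ record $w_0,\dots,w_4$ and $z$, the coordinates of $a$ outside $E^+$, and the coordinates of $b$ outside $E^-$. On every edge, $K$ reveals at least one of $a_e$ and $b_e$. Hence $a$ and $b$ are independent given $K$. On the five paths $P_i$, it reveals both.

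**Pairs with three violations.** For $j=0,\dots,5$, put $\gamma^j=a+5j(b-a)$. Since $25=1$ in $\mathbb Z_{12}$, we have $\gamma^0=a$ and $\gamma^5=b$. Let $\xi^{i,j}\in\mathbb Z_{12}^E$ agree with $\gamma^j$ on $P_i$. Outside $P_i$, let it agree with $a$ if $j$ is even and with $b$ if $j$ is odd. In particular, $\xi^{i,0}=a$ and $\xi^{i,5}=b$.

For $j=0,\dots,4$, the *$(i,j)$-pair* consists of $\xi^{i,j}$ and $\xi^{i,j+1}$, with the vector of even index listed first. On $P_i$, the two vectors differ by $\pm5(b-a)$, and multiplication by $\pm5$ flips $\chi$. So the pair is compatible, its parity vector is $z+P_i$, and its violations are the three vertices among $t_0,\dots,t_4$ other than $t_i$ and $t_{i+1}$.

On an edge $e\in P_i$, the map from $(a_e,b_e)$ to the new pair is injective, since we can recover first $b_e-a_e$ and then $a_e$. It is thus a bijection from $\Gamma_{z_e}$ to $\Gamma_{z_e+1}$. Consequently,
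$$\text{given $w_0,\dots,w_4$ and $z$, the $(i,j)$-pair has distribution }\mu_{z+P_i}.\tag{7}$$

Define nonnegative vectors in $\mathbb R^N$, depending on $K$, by
$$
\theta_{i,j}(\rho)=
\begin{cases}
\mathbb E[\alpha_\rho(\xi^{i,j})\mid K]&\text{if $j$ is even},\\
\mathbb E[\beta_\rho(\xi^{i,j})\mid K]&\text{if $j$ is odd}.
\end{cases}
$$
With products taken coordinatewise, put
$$p_{i,j}=\theta_{i,j}\,\theta_{i,j+1}\quad(j=0,\dots,4),\qquad p^*=\theta_{i,0}\,\theta_{i,5}.$$
The vector $p^*$ does not depend on $i$.

Given $K$, the vectors $\xi^{i,j}$ of even index are functions of $a$, and those of odd index are functions of $b$. By conditional independence, the product of a $\theta$ of even index and a $\theta$ of odd index is the conditional expectation of the corresponding product $\alpha_\rho\beta_\rho$. So (6) gives
$$\|p_{i,j}\|_1=2,\qquad\|p^*\|_1=4.\tag{8}$$

The next two lemmas bound the distances between consecutive vectors $p_{i,j}$ from below and from above.

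**Lemma 4.** *For every value of $K$,*
$$\sum_{i\in\mathbb Z_5}\sum_{j=0}^3\|p_{i,j}-p_{i,j+1}\|_1\ge\frac23.$$

*Proof.* Fix a coordinate $\rho$ and omit it from the notation. Put
$$\underline p_i=\min_jp_{i,j},\qquad\Delta_i=\sum_{j=0}^3|p_{i,j}-p_{i,j+1}|,$$
so that $\underline p_i\le p_{i,j}\le\underline p_i+\Delta_i$ for all $j$.

Consider the pair $(\xi^{i,4},\xi^{i+2,1})$. It equals $(\gamma^4,\gamma^5)$ on $P_i$, equals $(\gamma^0,\gamma^1)$ on $P_{i+2}$, and equals $(a,b)$ elsewhere. It is therefore compatible, with parity vector $z+P_i+P_{i+2}$, and its only violation is $t_{i+4}$. By (6) and nonnegativity, $\theta_{i,4}\,\theta_{i+2,1}=0$. Hence $\underline p_i\,\underline p_{i+2}=0$. Any three elements of $\mathbb Z_5$ include two that differ by $2$, so at most two of the five numbers $\underline p_i$ are positive.

Next, the definitions give the identity
$$p^*\,p_{i,1}\,p_{i,3}=p_{i,0}\,p_{i,2}\,p_{i,4}.$$
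If $\underline p_i>0$, the inequality $(1+x)^{-2}\ge1-2x$ for $x\ge0$ yields
$$p^*\ge\frac{\underline p_i^{\,3}}{(\underline p_i+\Delta_i)^2}\ge\underline p_i-2\Delta_i.$$

Combining the two observations,
$$\sum_ip_{i,0}\le\sum_i\underline p_i+\sum_i\Delta_i\le2p^*+3\sum_i\Delta_i.$$
Summing over $\rho$ and using (8), we obtain $10\le8+3\sum_{i,j}\|p_{i,j}-p_{i,j+1}\|_1$. □

**Lemma 5.** *For all $i\in\mathbb Z_5$ and $j\in\{0,1,2,3\}$,*
$$\mathbb E\,\|p_{i,j}-p_{i,j+1}\|_1\le4\sqrt{\frac{2\ln N}{q}}.$$

*Proof.* Suppose first that $j$ is even. Let $(a',b')$ be the $(i,j)$-pair, and let $(X,Y)$ be its restriction to $P_i$. The $(i,j+1)$-pair has the same second vector, so its restriction to $P_i$ has the form $(\tilde X,Y)$. Outside $P_i$, both pairs agree with $(a,b)$.

Draw a random index $R$ that equals $\rho$ with probability $\alpha_\rho(a')\beta_\rho(b')/2$. These probabilities add up to $1$ by (6).

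Let $K_0$ be $K$ without the coordinates of $a$ and $b$ on $P_i$. Then $K$ and $(K_0,X,Y)$ determine each other. Write $\pi(K_0,X,Y)$ for the conditional distribution of $R$ given these variables, and $\bar\pi(K_0,Y)$ for its conditional distribution given $(K_0,Y)$.

Given $K_0$, the unrevealed coordinates outside $P_i$ are independent of the coordinates on $P_i$. Thus, with the same function $\pi$,
$$p_{i,j}=2\pi(K_0,X,Y),\qquad p_{i,j+1}=2\pi(K_0,\tilde X,Y).$$
By (7), the triples $(K_0,X,Y)$ and $(K_0,\tilde X,Y)$ have the same distribution. The triangle inequality, followed by the inequalities of Pinsker and Jensen, gives
$$\mathbb E\,\|p_{i,j}-p_{i,j+1}\|_1\le4\,\mathbb E\,\|\pi(K_0,X,Y)-\bar\pi(K_0,Y)\|_1\le4\sqrt{2\,I(R;X\mid K_0,Y)}.$$

It remains to show that $I(R;X\mid K_0,Y)\le(\ln N)/q$. Put $z'=z+P_i$ and
$$C=(z',\sigma_i,w_{i+2},w_{i+3},w_{i+4}).$$
The variables $(C,w_i)$ and $(w_0,\dots,w_4,z)$ determine each other. Given $w_0,\dots,w_4$, the vector $z'$ is uniform subject to $\operatorname{viol}(z')=\{t_{i+2},t_{i+3},t_{i+4}\}$. Hence $w_i$ is uniform and independent of $C$. By (7) and the definition of $R$, it is also independent of $(C,a',b',R)$.

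For $w\in\mathbb F_2^m$, let $X_w$ be the restriction of $a'$ to $P_i(w,w+\sigma_i)$, so that $X=X_{w_i}$. Let $Z$ record $C$, all of $b'$, and the coordinates of $a'$ outside these $q$ paths.

The tuple $(Z,w_i,X_{<w_i})$ carries the same information as $(K_0,Y,J)$, where $J$ consists of the coordinates of $b$ on $E^-$ and of $a$ on $E^+\setminus E_i^+$. These coordinates lie outside $P_i$, so $J$ is independent of $X$ given $(K_0,Y)$. Therefore
$$I(R;X\mid K_0,Y)\le I(R,J;X\mid K_0,Y)=I(R;X\mid K_0,Y,J).$$
By the independence of $w_i$ and the chain rule, the last expression is
$$
I(R;X_{w_i}\mid Z,w_i,X_{<w_i})
=\frac1q\sum_wI(R;X_w\mid Z,X_{<w})
=\frac1q\,I\big(R;(X_w)_w\mid Z\big)
\le\frac{\ln N}{q}.
$$

If $j$ is odd, the two pairs share their first vector instead. The same proof applies after exchanging the roles of the two vectors and reversing the order on $\mathbb F_2^m$, which exchanges $E^-$ and $E^+$. □

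*Proof of Proposition 2.* Take expectations in Lemma 4 and apply Lemma 5 to each of the 20 terms. This gives
$$\frac23\le80\sqrt{\frac{2\ln N}{q}},$$
and hence $\ln N\ge q/28800$. □
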